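# A Short Proof of the Operator-Norm Regret Bound for Shampoo

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Oh recently bounded the regret of two-sided SHAMPOO in terms of the operator-norm distance to the comparator, with no factor for the gradient rank. We prove their theorem, with the same hypotheses and constants, by a half-page potential argument. It rests on two one-line matrix identities and one application of Cauchy–Schwarz. It uses no Kronecker products and imports no theorem on operator monotone or operator concave functions. The same argument handles their scaled SHAMPOO$^{4p}$ for all $p\in(0,\frac12]$ at once and improves the tuned bounds by a factor of $\sqrt3$. Changing one term of the potential gives a smaller bound for SHAMPOO, which is attained in the limit for every common spectrum of the two preconditioners.

## 1 Introduction

Most parameters of a neural network are arranged in matrices. SHAMPOO [Gupta et al., 2018] uses this arrangement by preconditioning each gradient from the left and from the right. Its original regret bound pays for the rank of the gradients and measures distance in the Frobenius norm. Kim and Oh [2026, Theorem 6] remove the rank and replace the Frobenius norm by the operator norm. They also obtain guarantees for other exponents, including SHAMPOO$^2$, after rescaling the update.

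Their analysis views SHAMPOO as mirror descent on $\mathbb R^{mn}$ with a Kronecker-product metric, and estimates the resulting sums using theorems of Löwner and Ando. The rescaled algorithms need further, longer calculations, because their metrics can decrease.

In this paper, we work with the matrix iterates directly and track the gap between the claimed bound and the weighted squared distance to the comparator. Written in the right way, this gap is visibly increasing in each preconditioner. The theorem then follows by induction on the number of rounds.

**Table 1:** Regret bounds. Here $D=\max_{t\le T}\|X_t-X^*\|_{\rm op}$. The spectral quantities $s_T,v_T$ and the constant $c$ are defined in Sections 3 and 5.

| Algorithm | Kim and Oh [2026] | This paper |
|---|---|---|
| SHAMPOO | $\frac{D^2}{2\eta}s_T+\eta v_T$ | the same, also with $s_T$ reduced by $\lambda_{\max}(L_T^{1/4})\lambda_{\max}(R_T^{1/4})$ |
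| Scaled SHAMPOO$^{4p}$, their step size | $\sqrt{6c}\,D\sqrt{s_Tv_T}$ | $\frac23\sqrt{6c}\,D\sqrt{s_Tv_T}$ |
| Scaled SHAMPOO$^{4p}$, step size tuned for each bound | $\sqrt{6c}\,D\sqrt{s_Tv_T}$ | $\sqrt{2c}\,D\sqrt{s_Tv_T}$ |

### 1.1 Main Contributions

- **A short proof of the regret bound for SHAMPOO.** We prove Theorem 6 of Kim and Oh at full strength from basic linear algebra. Appendices A and B contain the entire argument.
- **One proof for all exponents.** Their Theorems 11 and 12 follow, with smaller constants, from the same one-round estimate (Theorem 5).
- **An exact bound.** The proof also gives a refinement that cannot be improved when the two preconditioners have the same spectrum (Proposition 6).

## 2 Related work

### 2.1 Shampoo

Gupta et al. [2018] introduced the algorithm. Xie et al. [2025] and An et al. [2025] proved operator-norm guarantees for its one-sided variant. For the two-sided algorithm we know of two earlier operator-norm analyses. One is that of Kim and Oh [2026]. The other is Theorem C.1 of Jiang et al. [2026], which gives a bound of the same order for the projected update. Both start from a mirror descent regret bound.

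Kim and Oh's paper is the closest to this one. We take from it the function $s$ below and the idea of splitting the gradient term into a left and a right factor. Our gap function has a one-sided relative in the expression $\operatorname{tr}L-\operatorname{tr}(X^\top LX)$, which Jiang et al. [2026, equation (4)] use to smooth the nuclear norm.

### 2.2 Shampoo$^2$

Morwani et al. [2025] relate the doubled exponent to optimal Kronecker approximation. The scaling factor in Section 5 and its first regret guarantees are due to Kim and Oh [2026]. Li et al. [2026] treat general exponents for an AdamW-style variant, proving nonconvex convergence rates rather than regret bounds.

### 2.3 Other adaptive gradient methods

Expanding a squared distance is the usual first step in analyzing gradient methods [Zinkevich, 2003], and Bansal and Gupta [2019] survey its use in potential arguments. Both conclusions of our Lemma 4 are known. The trace inequality underlies full-matrix ADAGRAD [Duchi et al., 2011], and the proof of monotonicity through a symmetrized product is classical [Bhatia, 2007, Section 1.2]. We read both off one identity. Gratton and Toint [2026, Lemma 3.2] use related algebra for a lower bound on the same trace.

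For general exponents we use the standard resolvent representation of matrix powers [Bhatia, 1997, Chapter V]. We also use a scalar case of the be-the-leader argument [Kalai and Vempala, 2005], which Gupta et al. [2017] applied to adaptive regularization.

## 3 Preliminaries

### 3.1 Online convex optimization

In round $t$ the learner chooses $X_t\in\mathbb R^{m\times n}$, suffers a convex loss $f_t(X_t)$, and observes $G_t=\nabla f_t(X_t)$. Fix any comparator $X^*$ and put $E_t=X_t-X^*$. By convexity,

$$
\mathcal R_T:=\sum_{t=1}^T\bigl(f_t(X_t)-f_t(X^*)\bigr)\le\sum_{t=1}^T\langle G_t,E_t\rangle. \tag{1}
$$

**Notation.** We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, $\|\cdot\|_F$ for the associated norm, and $\|\cdot\|$ for the operator norm. Let $D=\max_{t\le T}\|E_t\|$. For $A,B\succeq0$, let

$$
s(A,B)=\|A\|\operatorname{tr}B+\|B\|\operatorname{tr}A .
$$

We use freely that two positive semidefinite matrices have nonnegative inner product.

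### 3.2 SHAMPOO

Given $\eta,\epsilon>0$, SHAMPOO starts from $X_1=0$, $L_0=\epsilon I_m$, $R_0=\epsilon I_n$ and iterates

$$
L_t=L_{t-1}+G_tG_t^\top,\qquad R_t=R_{t-1}+G_t^\top G_t,\qquad X_{t+1}=X_t-\eta A_t^{-1}G_tB_t^{-1},
$$

where $A_t=L_t^{1/4}$ and $B_t=R_t^{1/4}$. We abbreviate

$$
s_t=s(A_t,B_t),\qquad v_t=\|A_t\|_F\|B_t\|_F=\operatorname{tr}(L_t^{1/2})^{1/2}\operatorname{tr}(R_t^{1/2})^{1/2}.
$$

#### 3.2.1 The existing proof

The proof of Kim and Oh has three stages. In their numbering:

1. It vectorizes the update and quotes the adaptive mirror descent bound (Lemmas 1, 13 and 14).
2. It bounds the distance sum. This takes Löwner's theorem, a product rule for Kronecker increments, a comparison with the final preconditioners, two nuclear-norm estimates, and a separate estimate for the first round (Lemmas 10, 15 and 17).
3. It bounds the gradient sum by two applications of Cauchy–Schwarz and the tangent inequality for $\operatorname{tr}A^{1/2}$, whose concavity comes from Ando's theorem (Lemma 16 and Appendix E).

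Below, the first stage becomes the expansion of a square, and Lemma 3 replaces the calculation in the second. The identity behind Lemma 4 replaces both quoted matrix theorems, after which the third stage is a single Cauchy–Schwarz inequality.

## 4 Simpler proof of the regret bound for SHAMPOO

The following two statements are Theorem 6 and Corollary 7 of Kim and Oh [2026]. We prove them in Appendix B.

**Theorem 1** (Regret of SHAMPOO)**.** *For all $\eta,\epsilon>0$ and every $X^*\in\mathbb R^{m\times n}$, SHAMPOO satisfies*

$$
\mathcal R_T\le\frac{D^2}{2\eta}\Bigl(\lambda_{\max}(L_T^{1/4})\operatorname{tr}(R_T^{1/4})+\lambda_{\max}(R_T^{1/4})\operatorname{tr}(L_T^{1/4})\Bigr)+\eta\operatorname{tr}(L_T^{1/2})^{1/2}\operatorname{tr}(R_T^{1/2})^{1/2}.
$$

*Equivalently, $2\eta\mathcal R_T\le D^2s_T+2\eta^2v_T$.*

**Corollary 2.** *If $\eta=D$, then $\mathcal R_T\le Ds_T$.*

The proof is built on the gap function

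$$
K_E(A,B)=D^2s(A,B)-\langle E,AEB\rangle .
$$

We show that the potential $K_{E_{t+1}}(A_t,B_t)+2\eta^2v_t$ grows by at least $2\eta\langle G_t,E_t\rangle$ in round $t$. Updating the preconditioners can only raise $K$, by Lemma 3. Updating the iterate raises $K$ by $2\eta\langle G_t,E_t\rangle$ less a quadratic term, and Lemma 4 shows that the growth of $v_t$ pays for that term. The lemmas are proved in Appendix A.

**Lemma 3** (Monotone gap)**.** *If $\|E\|\le D$, then $K_E(A,B)$ is nondecreasing in each of $A\succeq0$ and $B\succeq0$ with respect to the Löwner order.*

**Lemma 4** (Difference of squares)**.** *If $P,Q\succ0$ and $M=P^2-Q^2\succeq0$, then $P\succeq Q$ and $\operatorname{tr}(P^{-1}M)+2\operatorname{tr}Q\le2\operatorname{tr}P$.*

## 5 Regret bound for SHAMPOO$^2$ and other exponents

For $p\in(0,\frac12]$, keep $L_t,R_t$ as before and now set $A_t=L_t^p$, $B_t=R_t^p$ and $s_t=s(A_t,B_t)$. Let

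$$
\tau(L)=\operatorname{tr}(L^{1-2p}),\quad c=\tfrac1{1-2p}\quad\text{if }p<\tfrac12;\qquad\quad
\tau(L)=\operatorname{tr}\log(\epsilon^{-1}L),\quad c=1\quad\text{if }p=\tfrac12 .
$$

Put $v_t=\sqrt{\tau(L_t)\tau(R_t)}$, which agrees with Section 3 at $p=\frac14$. Scaled SHAMPOO$^{4p}$ [Kim and Oh, 2026, Algorithm 3] is the update

$$
X_{t+1}=X_t-\frac{\eta}{\alpha_t}A_t^{-1}G_tB_t^{-1},\qquad \alpha_t=\sqrt{v_t/s_t}.
$$

When $p=\frac12$, $\alpha_t$ vanishes until the first nonzero gradient. In those rounds we leave the iterate unchanged. They contribute nothing to (1), so we discard them and assume $\alpha_t>0$ for $t\ge1$.

We regard $\eta/\alpha_t$ as a step size. The matrices $A_t,B_t$ still increase, so Lemma 3 applies unchanged and the scaling enters only through scalar inequalities. The proof is in Appendix C.

**Theorem 5** (Regret of scaled SHAMPOO$^{4p}$)**.** *For all $p\in(0,\frac12]$, $\eta,\epsilon>0$ and $X^*\in\mathbb R^{m\times n}$,*

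$$
\mathcal R_T\le\max\Bigl\{\frac{D^2}{\eta},\ \frac{D^2}{2\eta}+c\eta\Bigr\}\sqrt{s_Tv_T}.
$$

Theorems 11 and 12 of Kim and Oh give $\mathcal R_T\le\sqrt{6c}\,D\sqrt{s_Tv_T}$ at $\eta=D\sqrt{3/(2c)}$. At that step size, Theorem 5 gives two thirds of their bound. At $\eta=D/\sqrt{2c}$ it gives $\sqrt{2c}\,D\sqrt{s_Tv_T}$.

**Tightness.** Return to unscaled SHAMPOO. Lemma 3 remains true if $s(A,B)$ is reduced by $\|A\|\|B\|$, and the resulting bound is exact in the following sense (Appendix D).

**Proposition 6.** *(i) In the setting of Theorem 1,*

$$
\mathcal R_T\le\frac{D^2}{2\eta}\bigl(s_T-\|A_T\|\|B_T\|\bigr)+\eta v_T .
$$

*(ii) Let $m=n$, let $\eta,d>0$, and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n>0$. There is a sequence of runs of SHAMPOO, with linear losses, $X^*=0$ and $\epsilon\to0$, along which $D\to d$, $A_T=B_T\to\Sigma$, and both sides of (i) tend to*

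$$
\frac{d^2}{2\eta}\bigl(2\sigma_1\operatorname{tr}\Sigma-\sigma_1^2\bigr)+\eta\operatorname{tr}(\Sigma^2).
$$

For $\Sigma=I_n$, the limiting regret is at least $1-\frac1{2n}$ times the bound of Theorem 1. Hence neither constant in that theorem can be lowered uniformly in the dimension.

**Scope of the guarantees.** As in Kim and Oh's statements, $D$ depends on the trajectory. Theorems 1 and 5 hold for every $\eta$, and their proofs allow $D$ to be any upper bound on $\|E_1\|,\dots,\|E_T\|$. No bound on the gradients or on $E_{T+1}$ is needed.

## 6 Conclusion

**Summary of contributions.** The operator-norm regret bound for SHAMPOO follows from the monotonicity of one gap function and an identity for a difference of squares. The same gap function gives improved bounds for the scaled algorithms and, with one term changed, an exact bound for SHAMPOO.

**Future directions and limitations.** Proposition 6(ii) concerns SHAMPOO itself, with equal left and right spectra. It does not determine the worst case for unequal spectra, and it is not a lower bound for all Kronecker-structured methods. Momentum, weight decay and grafting are not covered.

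## A Proof of lemmas

*Proof of Lemma 3.* We have

$$
K_E(A,B)=\bigl\langle A,\ D^2\|B\|I-EBE^\top\bigr\rangle+D^2\|A\|\operatorname{tr}B. \tag{2}
$$

Since $EBE^\top\preceq D^2\|B\|I$, both terms are nondecreasing in $A$. The claim for $B$ follows from $K_E(A,B)=K_{E^\top}(B,A)$. $\square$

*Proof of Lemma 4.* With $Z=P-Q$,

$$
PZ+ZP=M+Z^2\succeq M\succeq0 .
$$

If $Zu=\lambda u$ with $u\ne0$, this gives $2\lambda\,u^\top Pu\ge0$, so $Z\succeq0$. Taking the inner product with $P^{-1}$ instead gives $2\operatorname{tr}Z\ge\operatorname{tr}(P^{-1}M)$. $\square$

## B Proof for the regret bound of SHAMPOO

*Proof of Theorem 1.* Lemma 4 with $P=A_t^2$, $Q=A_{t-1}^2$ and $M=G_tG_t^\top$ gives $A_t^2\succeq A_{t-1}^2$ and

$$
\|A_t^{-1}G_t\|_F^2+2\|A_{t-1}\|_F^2\le2\|A_t\|_F^2 .
$$

A second application gives $A_t\succeq A_{t-1}$. The same statements hold for $B_t$, with $G_tB_t^{-1}$ in place of $A_t^{-1}G_t$. Put $\gamma_t=\langle A_t^{-1}G_t,G_tB_t^{-1}\rangle$. Cauchy–Schwarz for the vectors $(A_t^{-1}G_t,\sqrt2\|A_{t-1}\|_F)$ and $(G_tB_t^{-1},\sqrt2\|B_{t-1}\|_F)$ in $\mathbb R^{m\times n}\times\mathbb R$ yields

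$$
\gamma_t+2v_{t-1}\le2v_t. \tag{3}
$$

Substituting $E_{t+1}=E_t-\eta A_t^{-1}G_tB_t^{-1}$ and expanding,

$$
K_{E_{t+1}}(A_t,B_t)=K_{E_t}(A_t,B_t)+2\eta\langle G_t,E_t\rangle-\eta^2\gamma_t. \tag{4}
$$

By Lemma 3, $K_{E_t}(A_t,B_t)\ge K_{E_t}(A_{t-1},B_{t-1})$. So (3) and (4) show that $\Phi_t=K_{E_{t+1}}(A_t,B_t)+2\eta^2v_t$ satisfies

$$
\Phi_t\ge\Phi_{t-1}+2\eta\langle G_t,E_t\rangle .
$$

Lemma 3 also gives $\Phi_0\ge K_{E_1}(0,0)=0$. By (1) and $\langle E_{T+1},A_TE_{T+1}B_T\rangle\ge0$,

$$
2\eta\mathcal R_T\le\Phi_T\le D^2s_T+2\eta^2v_T.\qquad\square
$$

*Proof of Corollary 2.* For $A\succeq0$ we have $\|A\|_F^2\le\|A\|\operatorname{tr}A$. Hence $2v_T\le s_T$ by AM–GM, as in Kim and Oh's deduction, and we set $\eta=D$ in Theorem 1. $\square$

## C Proof for the regret bound of SHAMPOO$^{4p}$ with scaling

For general $p$, the following standard facts take the place of Lemma 4. They are cases of the Löwner–Heinz and Klein inequalities, and again one identity proves both.

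**Lemma 7.** *Let $L'\succ0$, $L=L'+GG^\top$ and $p\in(0,\frac12]$. Then $L^p\succeq(L')^p$ and $\|L^{-p}G\|_F^2+c\,\tau(L')\le c\,\tau(L)$.*

*Proof.* For $z\ge0$ let $Q_z=(L+zI)^{-1}$ and $Q_z'=(L'+zI)^{-1}$. Then

$$
Q_z'-Q_z-Q_zGG^\top Q_z=(Q_z'-Q_z)(L'+zI)(Q_z'-Q_z)\succeq0 .
$$

Fix $q\in[0,1)$. By scaling, $\int_0^\infty z^q(\lambda+z)^{-2}dz=\kappa\lambda^{q-1}$ for all $\lambda>0$, with a constant $\kappa\in(0,\infty)$. Integrating in $\lambda$ gives

$$
\varphi(\lambda):=\int_\epsilon^\lambda x^{q-1}dx=\frac1\kappa\int_0^\infty z^q\Bigl(\frac1{\epsilon+z}-\frac1{\lambda+z}\Bigr)dz .
$$

Therefore

$$
\varphi(L)-\varphi(L')\succeq\frac1\kappa\int_0^\infty z^q\,Q_zGG^\top Q_z\,dz .
$$

The right side is positive semidefinite and has trace $\operatorname{tr}(L^{q-1}GG^\top)$. Take $q=p$ for the first claim and $q=1-2p$ for the second. $\square$

*Proof of Theorem 5.* Write $\Delta x_t=x_t-x_{t-1}$ and $V_t=\langle E_{t+1},A_tE_{t+1}B_t\rangle\ge0$, and define $\gamma_t$ as before. By Lemma 7, the sequences $A_t,B_t,s_t,v_t$ are nondecreasing. The Cauchy–Schwarz step (3), now with last coordinates $\sqrt{c\,\tau(L_{t-1})}$ and $\sqrt{c\,\tau(R_{t-1})}$, gives $\gamma_t\le c\,\Delta v_t$. Apply (4) with step size $\eta/\alpha_t$, use Lemma 3, and multiply by $\alpha_t$:

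$$
2\eta\langle G_t,E_t\rangle+\alpha_t\Delta V_t\le D^2\alpha_t\Delta s_t+c\eta^2\frac{\Delta v_t}{\alpha_t}. \tag{5}
$$

Next we bound the effect of changing $\alpha_t$:

$$
(\alpha_t-\alpha_{t-1})V_{t-1}\le\frac{D^2}{2}\,\frac{\Delta v_t}{\alpha_t}. \tag{6}
$$

This is immediate if $\alpha_t\le\alpha_{t-1}$. Otherwise, note that $V_{t-1}\le D^2\|B_{t-1}\|\operatorname{tr}A_{t-1}$, because the first term of (2) is nonnegative. Averaging with the symmetric bound gives $V_{t-1}\le D^2s_{t-1}/2$. Now (6) follows from

$$
\alpha_t(\alpha_t-\alpha_{t-1})s_{t-1}\le\alpha_t^2s_t-\alpha_{t-1}^2s_{t-1}=\Delta v_t .
$$

Let $C=\max\{D^2,\ D^2/2+c\eta^2\}$. Adding (5) and (6),

$$
2\eta\langle G_t,E_t\rangle+\Delta(\alpha_tV_t)\le C\Bigl(\alpha_t\Delta s_t+\frac{\Delta v_t}{\alpha_t}\Bigr)\le2C\,\Delta\sqrt{s_tv_t}.
$$

The last inequality holds because $\alpha_ts_t+v_t/\alpha_t=2\sqrt{s_tv_t}$, while $\alpha_ts_{t-1}+v_{t-1}/\alpha_t\ge2\sqrt{s_{t-1}v_{t-1}}$ by AM–GM. Sum over $t$. Since $\alpha_TV_T\ge0$ and $\alpha_0V_0\le\frac{D^2}2\sqrt{s_0v_0}\le 2C\sqrt{s_0v_0}$, we obtain $\eta\mathcal R_T\le C\sqrt{s_Tv_T}$. $\square$

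## D Proof of the proposition regarding tightness

*Proof of Proposition 6.* *(i)* Replace $s(A,B)$ by $s(A,B)-\|A\|\|B\|$ in the definition of $K$. The last term of (2) becomes $D^2\|A\|(\operatorname{tr}B-\|B\|)$, which is still nondecreasing in $A$, and the symmetry is preserved. The proof of Theorem 1 then applies unchanged.

*(ii)* Fix $0<\rho<\sigma_n$ and set $\epsilon=\rho^4$. We use losses $f_t=\langle G_t,\cdot\rangle$, so the regret against $X^*=0$ is the total loss. Asymptotic notation refers to an integer $N\to\infty$ with everything else fixed.

Let $F_1=e_1e_1^\top$ and $F_i=e_1e_i^\top+e_ie_1^\top$ for $i>1$, so that $\|F_i\|=1$. Every gradient will be a multiple of some $F_i$ or $e_ie_i^\top$. These matrices are symmetric with diagonal squares, so $A_t=B_t=\operatorname{diag}(a_1,\dots,a_n)$ stays diagonal, and $A_t^{-1}F_iB_t^{-1}=F_i/(a_1a_i)$.

Run phases $i=1,\dots,n$, each made of three blocks. In blocks 1 and 3, the product $a_1a_i$ in the gradient is fixed at its value at the start of the block.

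1. Play the gradient $-\frac{d\,a_1a_i}{\eta N}F_i$ for $N$ rounds.
2. Play the pair of gradients $he_ie_i^\top,\,-he_ie_i^\top$ a total of $N$ times, where $2Nh^2=\sigma_i^4-\rho^4$.
3. Play the gradient $+\frac{d\,a_1a_i}{\eta N}F_i$ for $N$ rounds.

Blocks 1 and 3 change $L_t$ by $O(1/N)$. Each of their steps therefore equals $\pm\frac dN(1+O(1/N))F_i$, with the plus sign in block 1. In block 2 the steps alternate in sign and shrink, so the iterate stays within $\eta h/\rho^2=o(1)$ of where the block began.

By induction on $i$, up to $o(1)$ errors, phase $i$ moves the iterate at constant speed from $0$ to $dF_i$, raises $a_i$ from $\rho$ to $\sigma_i$, and moves the iterate back to $0$. Thus $D\to d$ and $A_T\to\Sigma$.

The average iterate in blocks 1 and 3 is $\frac d2F_i+o(1)$. Their losses are therefore $\mp\frac{d^2}{2\eta}a_1a_i\|F_i\|_F^2+o(1)$, with the minus sign in block 1. The sum of the two losses tends to

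$$
\frac{d^2}{2\eta}(\sigma_1^2-\rho^2)\quad\text{if }i=1,\qquad\qquad\frac{d^2}{\eta}\sigma_1(\sigma_i-\rho)\quad\text{if }i>1 .
$$

In block 2, a pair has loss exactly $\eta h^2/\sqrt\ell$, where $\ell$ is the value of $(L_t)_{ii}$ after its first round. Successive values of $\ell$ differ by $2h^2$, so the loss of the block is a Riemann sum converging to

$$
\frac\eta2\int_{\rho^4}^{\sigma_i^4}\frac{\mathrm d\ell}{\sqrt\ell}=\eta(\sigma_i^2-\rho^2).
$$

Sum over the phases and let $\rho\to0$, choosing $N$ large enough for each $\rho$. The regret tends to

$$
\frac{d^2}{2\eta}\Bigl(\sigma_1^2+2\sigma_1\sum_{i>1}\sigma_i\Bigr)+\eta\sum_i\sigma_i^2,
$$

which is the stated value. The right side of (i) has the same limit by continuity. $\square$
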